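# EXACT CONDITIONS ON THE SAMPLING TIMES IN MANN AND HYBRID METHODS FOR NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which times $t_n$ the iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT(t_n)x_n$ converges weakly to a common fixed point, from every starting index and point, for every nonexpansive semigroup in a Hilbert space that has one. If $(t_n)$ is bounded, or is bounded away from zero, this happens exactly when $\sum_n\alpha_n(1-\alpha_n)\sin^2(\omega t_n/2)=\infty$ for all $\omega>0$. Plane rotations are thus the only obstruction. For constant $\alpha_n\in(0,1)$ and $\vartheta>1$, the times $\vartheta^n$ work if and only if $\vartheta$ is not a Pisot number. We also find the exact condition for strong convergence of a cyclic hybrid method for systems involving a semigroup, when the times tend to zero or stay in a compact subset of $(0,\infty)$.

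*Mathematics Subject Classification:* 47H20, 47J25, 47H09, 65K15.

*Key words and phrases:* nonexpansive semigroup, Mann iteration, hybrid method, variational inequality, Pisot number.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\{T(t):t\ge0\}$ be a nonexpansive semigroup on $C$. We consider the problem

$$\text{Find } x^*\in C:\quad T(t)x^*=x^*\ \ \forall t\ge0, \tag{1}$$

alone or together with equilibrium problems and variational inequalities. Its solution set $\mathcal F$ is assumed nonempty.

Thuy and Muu [21] treat such a system by a hybrid method. As in [2], [13], [17], the semigroup enters through the averages $\frac1{s_n}\int_0^{s_n}T(s)x\,ds$ with $s_n\to\infty$, so every iteration needs a whole orbit segment, of growing length. It is natural to use a single value instead:

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT(t_n)x_n,\qquad \alpha_n\in[0,1],\ t_n\ge0. \tag{2}$$

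Methods without integrals were developed by Suzuki [18], who also showed that two incommensurable times determine $\mathcal F$ [20]. He proved convergence of (2) for compact $C$ and constant $\alpha_n\in(0,1)$ when $t_{n+1}-t_n\to0$ and $\liminf t_n<\limsup t_n$ [19]. Saejung [15] proved convergence of a hybrid version when $t_{n+1}-t_n\to0$ and $0=\liminf t_n<\limsup t_n$; see also [5]. These conditions are only sufficient. Exact conditions are known for Browder's implicit scheme [1], but we know of none for (2) or for hybrid methods.

In this article we show that the condition for (2) is

$$\sum_n\alpha_n(1-\alpha_n)\sin^2(\omega t_n/2)=\infty\qquad\text{for every }\omega>0. \tag{3}$$

It is always necessary. It is sufficient if $(t_n)$ is bounded or is bounded away from zero, with no compactness or slow variation assumed. We do not settle sufficiency when the times accumulate at both $0$ and $\infty$. We also obtain the corresponding exact condition for a cyclic hybrid method, for times that tend to zero or stay in a compact subset of $(0,\infty)$.

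For linear isometries, sufficiency of (3) follows from the spectral theorem. In the nonlinear case the steps of (2) do not commute with the semigroup, and the residual $\|T(h)x_n-x_n\|$ has no evident monotonicity. We use two tools to overcome this. The first is a demiclosedness principle for nearly periodic points whose periods may be unbounded. The second is an energy inequality for an averaged "past" of the iterates.

Some ingredients are borrowed. Projecting the iterates onto an invariant set goes back to Baillon [3], affine action on limit sets to Dafermos and Slemrod [7], and comparison in two time variables to Crandall and Liggett [6]. The double limit argument is Grothendieck's [9], and the use of many multiples of a short time is Suzuki's [18].

Section 2 contains the auxiliary results and the hybrid algorithm. The two theorems are proved in Section 3, and Section 4 gives special cases.

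## 2. Preliminaries

A *nonexpansive semigroup* is a family of nonexpansive maps $T(t):C\to C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits $t\mapsto T(t)x$. We write $\rightharpoonup$ for weak convergence and $P_K$ for the projection onto a closed convex set $K$. We often use the inequality $\|T(kt)x-x\|\le k\|T(t)x-x\|$ for $k\in\mathbb N$.

**Lemma 2.1.** *If $y_n\rightharpoonup w$, $T(s_n)y_n-y_n\to0$ and $T(s_n)w\to w'$, then $w'=w$.*

*Proof.* We have $\|y_n-w'\|\le\|y_n-w\|+o(1)$, while $\|y_n-w'\|^2-\|y_n-w\|^2\to\|w-w'\|^2$. □

**Lemma 2.2** ([11]). *The points $z\in C$ with $\sup_{t>0}\|T(t)z-z\|/t<\infty$ are dense in $C$.*

Suppose that $0\in\mathcal F$. We call a closed convex set $K$ *rigid* if $\mathcal F\subset K\subset C$ and every $T(t)$ maps $K$ into itself and preserves inner products on $K$. Each $T(t)$ is then affine on $K$.

For $\tau>0$ the set $\operatorname{Fix}T(\tau)$ is rigid, since the distance between two $\tau$-periodic orbits is both nonincreasing and periodic.

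**Lemma 2.3.** *Let $C$ be bounded, $0\in\mathcal F$ and $t_*>0$. Put $\operatorname{per}(y)=\inf_{t\ge t_*}\|T(t)y-y\|$. The set $W$ of all weak limits of sequences $y_j\in C$ with $\operatorname{per}(y_j)\to0$ is contained in a rigid set.*

*Proof.* Let $y_j\rightharpoonup w$ be such a sequence. Taking multiples of approximate periods, we find $\ell_j\to\infty$ with $T(\ell_j)y_j-y_j\to0$. Then for each fixed $b\in\mathbb N$ we have $T(b\ell_j)y_j-y_j\to0$, and $\|T(r)y_j\|-\|y_j\|\to0$ uniformly in $r\in[0,b\ell_j]$.

Take all limits in $j$ along a fixed free ultrafilter. For $s\in\mathbb R$ and large $j$ put $X_j(s)=T(\ell_j+s)y_j$, and let $w(s)$ be its weak limit. Thus $w(0)=w$.

The distance $\|X_j(s+r)-X_j(s'+r)\|$ is nonincreasing in $r$, and its values at $r=0$ and $r=\ell_j$ differ by $o(1)$. Hence $\lim_j\langle X_j(s),X_j(s')\rangle$ depends only on $s-s'$. Let $\mathcal G$ be a Hilbert space spanned by vectors $\xi(s)$ having these inner products. The formula $V(t)\xi(s)=\xi(s+t)$ defines a group of linear isometries of $\mathcal G$. By weak lower semicontinuity of the norm, $\pi\xi(s)=w(s)$ defines a linear contraction $\pi:\mathcal G\to\mathcal H$.

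For $y\in C$ and $t\ge0$, the inequality $\|X_j(s+t)-T(t)y\|\le\|X_j(s)-y\|$ gives in the limit

$$\langle w(s+t),T(t)y\rangle\ge\langle w(s),y\rangle-\tfrac12\big(\|y\|^2-\|T(t)y\|^2\big). \tag{4}$$

Let $w'\in W$ have corresponding data $y'_j$, $\ell'_j$, $w'(\cdot)$. We claim that

$$\langle w(s+t),w'(t)\rangle=\langle w(s),w'\rangle\qquad(s,t\ge0). \tag{5}$$

For $a\in\mathbb N$ put $f_{j,a}(r)=\langle w(s+r-a\ell'_j),T(r)y'_j\rangle$. By (4), this function is nondecreasing on each interval $[0,b\ell'_j]$, up to an error that tends to zero with $j$. Its values at $a\ell'_j$ and at $a\ell'_j+t$ tend to the right and left sides of (5), respectively. This proves "$\ge$" in (5).

For the converse, observe that

$$f_{j,a}(b\ell'_j)=\big\langle V(-b\ell'_j)\pi^*T(b\ell'_j)y'_j,\ \xi(s-a\ell'_j)\big\rangle .$$

Hence $\lim_jf_{j,a}(b\ell'_j)=\langle p_b,q_a\rangle$ for two bounded sequences $(p_b)$, $(q_a)$ in the ultrapower of $\mathcal G$, which is a Hilbert space. By the approximate monotonicity,

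$$\langle p_b,q_a\rangle\le\langle w(s),w'\rangle\quad(b\le a),\qquad \langle p_b,q_a\rangle\ge\langle w(s+t),w'(t)\rangle\quad(b>a).$$

Along weakly convergent subsequences of $(p_b)$ and $(q_a)$, the two iterated limits of $\langle p_b,q_a\rangle$ coincide. This proves (5).

Taking $w'(\cdot)=w(\cdot)$ and $s=0$ gives $\|w(t)\|=\|w\|$. Then (4), with $s=0$ and $y=w$, yields $T(t)w=w(t)$. By (5), every $T(t)$ preserves inner products on the invariant set $W'=\bigcup_{s\ge0}T(s)W$, which contains $\mathcal F$.

Finally, if $z=\sum c_iw_i$ is a convex combination of points of $W'$, then

$$\Big\|T(t)z-\sum c_iT(t)w_i\Big\|^2\le\sum_ic_i\|z-w_i\|^2-\sum_{i<k}c_ic_k\|w_i-w_k\|^2=0.$$

So the closed convex hull of $W'$ is rigid. □

We now describe the hybrid method. The other problems of the system are represented by maps $S_1,\dots,S_l:C\to C$, $l\ge0$, satisfying:

- $(A_1)$ $\|S_ix-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\operatorname{Fix}S_i$;
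- $(A_2)$ if $y_n\rightharpoonup w$ and $S_iy_n-y_n\to0$, then $S_iw=w$;
- $(A_3)$ $\Omega:=\mathcal F\cap\bigcap_i\operatorname{Fix}S_i\neq\emptyset$.

A standard example is the extragradient map of a monotone Lipschitz variational inequality [12]. For the corresponding map of a pseudomonotone equilibrium problem, under weak continuity and a Lipschitz-type condition, see [22].

**Algorithm 2.4.** Choose $x_0\in C$, times $t_n\ge0$, and $\mu_n\in[a,1]$ with $a>0$. Let $Q(x,z)$ be the projection of $x_0$ onto

$$\{y\in C:\ \|z-y\|\le\|x-y\|,\ \ \langle x-y,x_0-x\rangle\ge0\}.$$

Start with $p_0=x_0$, and for $n\ge0$ do the following.

**Step 1.** Compute $p_{n,0}=Q\big(p_n,(1-\mu_n)p_n+\mu_nT(t_n)p_n\big)$.

**Step 2.** Compute $p_{n,i}=Q(p_{n,i-1},S_ip_{n,i-1})$ for $i=1,\dots,l$, and set $p_{n+1}=p_{n,l}$.

This is Haugazeau's cyclic scheme [10], [4]. It treats the problems in turn, whereas the method of [21] composes their steps.

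## 3. Convergence Results

**Theorem 3.1.** *Let $\alpha_n\in[0,1]$ and $t_n\ge0$. Consider the following property.*

(M) *For every nonexpansive semigroup with $\mathcal F\ne\emptyset$ on a closed convex subset $C$ of a Hilbert space, every $m$ and every $x_m\in C$, the sequence defined by (2) for $n\ge m$ converges weakly to a point of $\mathcal F$.*

*Property (M) implies (3). Conversely, if $\sup t_n<\infty$ or $\inf t_n>0$, then (3) implies (M), and the weak limit is $\lim_nP_{\mathcal F}x_n$.*

*Proof.* Put $\beta_n=\alpha_n(1-\alpha_n)$ and $\delta_n=T(t_n)x_n-x_n$.

**Step 1.** We prove necessity. For $T(t)z=e^{i\omega t}z$ on $\mathbb C=\mathbb R^2$ we have $\mathcal F=\{0\}$ and

$$|x_{n+1}|^2=\big(1-4\beta_n\sin^2(\omega t_n/2)\big)|x_n|^2. \tag{6}$$

If the series in (3) converges for this $\omega$, the product of these factors over $n\ge m$ is positive for large $m$. So (M) fails.

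From now on assume (3), and renumber so that $m=0$.

**Step 2.** We normalize the problem. Let $\Phi_{m,n}$ be the nonexpansive map that performs the steps $m,\dots,n-1$ of (2). If $K$ is a nonempty closed convex set invariant under the semigroup, then $\operatorname{dist}(x_n,K)$ is nonincreasing. Moreover, for $n\ge m$,

$$\|P_Kx_n-\Phi_{m,n}P_Kx_m\|^2\le\operatorname{dist}(x_m,K)^2-\operatorname{dist}(x_n,K)^2. \tag{7}$$

Taking $K=\mathcal F$ shows that $P_{\mathcal F}x_n$ converges strongly. Translate so that its limit is $0$, and replace $C$ by its intersection with the closed ball of radius $R=\|x_0\|$ about $0$. We must prove that $x_n\rightharpoonup0$.

With $\gamma_n=\|x_n\|^2-\|T(t_n)x_n\|^2\ge0$ we have

$$\|x_{n+1}\|^2=\|x_n\|^2-\alpha_n\gamma_n-\beta_n\|\delta_n\|^2.$$

Hence $\|x_n\|$ decreases to some $M\ge0$, and

$$\sum\alpha_n\gamma_n<\infty,\qquad\sum\beta_n\|\delta_n\|^2<\infty. \tag{8}$$

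**Step 3.** We show that for every rigid set $K$,

$$\limsup_n\ \sup_{z\in K}\langle x_n,z\rangle\le0. \tag{9}$$

In particular, a weak cluster point of $(x_n)$ that lies in a rigid set is $0$.

Let $z\in K$. By Bochner's theorem there is a finite measure $\sigma$ with $\langle T(s)z,T(s')z\rangle=\int e^{i\omega(s-s')}d\sigma(\omega)$. The semigroup is affine on $K$. So the isometry $T(s)z\mapsto e^{i\omega s}$ into $L^2(\sigma)$ sends $\Phi_{m,n}z$ to

$$\prod_{k=m}^{n-1}\big(1-\alpha_k+\alpha_ke^{i\omega t_k}\big).$$

By (3) and (6), this product tends boundedly to the indicator of $\{0\}$ as $n\to\infty$. Thus $\Phi_{m,n}z$ converges strongly to a point of $\mathcal F$.

By (7), $P_Kx_n$ is therefore Cauchy, with a limit $c\in\mathcal F$. Since $\mathcal F\subset K$,

$$\|P_{\mathcal F}x_n-P_Kx_n\|^2\le\|x_n-c\|^2-\|x_n-P_Kx_n\|^2\to0.$$

So $c=0$, and (9) follows from $\langle x_n-P_Kx_n,z-P_Kx_n\rangle\le0$.

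**Step 4.** We settle the case $t_*=\inf t_n>0$. The function $\operatorname{per}$ of Lemma 2.3 is $2$-Lipschitz and nonincreasing along orbits. The point $x_{n+1}$ lies within $2\beta_n\|\delta_n\|$ of $x_n$ or of $T(t_n)x_n$. Therefore

$$\operatorname{per}(x_{n+1})\le\operatorname{per}(x_n)+4\beta_n\|\delta_n\|,\qquad\operatorname{per}(x_n)\le\|\delta_n\|.$$

Fix $\varepsilon>0$. If $\|\delta_n\|\le\varepsilon$, then $\operatorname{per}(x_{n+1})\le2\varepsilon$. This happens infinitely often, by (8) and $\sum\beta_n=\infty$. At the other indices $\operatorname{per}$ increases by at most $4\beta_n\|\delta_n\|^2/\varepsilon$, which is summable. Hence $\operatorname{per}(x_n)\to0$, and Lemma 2.3 and Step 3 give $x_n\rightharpoonup0$.

In the remaining steps $t_n\le L$. Condition (3) then gives

$$\sum\beta_nt_n^2=\infty,\qquad\sum\alpha_nt_n=\infty. \tag{10}$$

**Step 5.** We attach a past to each iterate. Define $Y_n:\mathbb R\to C$ and $N_n:\mathbb R\to[0,3R^2]$ as follows. For $s\ge0$ put

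$$Y_n(s)=T(s)x_n,\qquad N_n(s)=\|T(s)x_n\|^2.$$

For $s<0$ put $Y_0(s)=0$, $N_0(s)=3R^2$, and

$$(Y_{n+1},N_{n+1})(s)=(1-\alpha_n)(Y_n,N_n)(s)+\alpha_n(Y_n,N_n)(s+t_n). \tag{11}$$

These functions are piecewise continuous and right-continuous, and $\|Y_n\|^2\le N_n$.

Call two pairs $(Y,N)$ and $(Y',N')$ *compatible* if

$$N(s)+N'(s')-2\langle Y(s),Y'(s')\rangle$$

does not increase when $s$ and $s'$ increase by the same amount. Any two orbits $(T(\cdot)z,\|T(\cdot)z\|^2)$ are compatible.

Suppose that $(Y',N')$, with $Y'$ valued in $C$, is compatible with all orbits. We show by induction that it is compatible with every $(Y_n,N_n)$. On $s\ge0$ this is the hypothesis.

For $n=0$ and $s<0$, it holds because $N'$ is nonincreasing, by compatibility with the orbit of $0$. The jump at $s=0$ is downward, since $\|x_0\|^2-2\langle x_0,Y'\rangle\le3R^2$.

For the induction step, the right side of (11) is compatible with $(Y',N')$ on all of $\mathbb R$. At $s=0$ its first component is $x_{n+1}$ and its second is at least $\|x_{n+1}\|^2$. So the jump is again downward.

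Apply this first to an orbit and then to $(Y_n,N_n)$ itself. With

$$u_n(s,z)=N_n(s)-2\langle Y_n(s),z\rangle+\|z\|^2,\qquad d_n(s,s')=N_n(s)+N_n(s')-2\langle Y_n(s),Y_n(s')\rangle\ge0,$$

we obtain, for $t\ge0$ and $z\in C$,

$$u_n(s+t,T(t)z)\le u_n(s,z),\qquad d_n(s+t,s'+t)\le d_n(s,s'). \tag{12}$$

**Step 6.** We prove the main inequality. Define $\lambda_0$ by $e^{\lambda_0L}=3/2$, and fix $\lambda\in(0,\lambda_0]$. Let $\theta(h)=\lambda e^{-\lambda h}$ for $h\ge0$, and $\theta(h)=0$ for $h<0$. Put

$$b_n(s)=\int\theta(h)Y_n(s-h)\,dh,\qquad J_n(s)=\int\theta(h)\,d_n(s,s-h)\,dh,$$

$$e_n=b_n(t_n)-b_n(0),\qquad G_n=J_n(0)-J_n(t_n)\ge0,\qquad q_n=e^{-\lambda t_n}.$$

We claim that

$$\|e_n\|^2\le\|\delta_n\|^2+\tfrac12G_n. \tag{13}$$

Drop the index $n$. On each diagonal $\{(s,s-h):s\in\mathbb R\}$ take the Stieltjes measure of $-d$, and integrate these measures with respect to $dh$. By (12), this gives a nonnegative symmetric measure $\nu$ on $\mathbb R^2$. Integration by parts along the diagonals yields

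$$\int\theta(s-a)\theta(s'-a')\,d\nu(a,a')=2\lambda\iint\theta(h)\theta(h')\,d(s-h,s'-h')\,dh\,dh'-\lambda\int\theta(h)\big[d(s,s'-h)+d(s-h,s')\big]dh.$$

Add this identity at $(s,s')=(t,t)$ and $(0,0)$, and subtract it at $(t,0)$ and $(0,t)$. All terms containing $N$ cancel. With $k(a)=\theta(t-a)-\theta(-a)$ we get

$$\int k(a)k(a')\,d\nu=4\lambda\big(\langle\delta,e\rangle-\|e\|^2\big).$$

Now $k(a)=\theta(t-a)$ on $(0,t]$, $k(a)=-(1-q)\theta(-a)$ on $(-\infty,0]$, and $k=0$ elsewhere. For $a'\le0<a\le t$ we have $\theta(t-a)\theta(-a')\le\lambda q^{-1}\theta(a-a')$. Also $G=\int_{\{0<a\le t\}}\theta(a-a')\,d\nu$. Discarding the positive part of $k(a)k(a')$ gives

$$4\lambda\big(\|e\|^2-\langle\delta,e\rangle\big)\le2\lambda(q^{-1}-1)G\le\lambda G.$$

Since $2\langle\delta,e\rangle\le\|\delta\|^2+\|e\|^2$, inequality (13) follows.

**Step 7.** We show that the past becomes stationary. Put $\rho_n(h)=d_n(0,-|h|)$. By (11) and (13),

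$$J_{n+1}(0)=J_n(0)-\alpha_nG_n+\beta_n\big(2\langle\delta_n,e_n\rangle-\|\delta_n\|^2\big)\le J_n(0)-\tfrac12\alpha_nG_n+\beta_n\|\delta_n\|^2.$$

Together with (8) and (13), this shows that $J_n(0)$ converges and that

$$\sum\alpha_nG_n<\infty,\qquad\sum\beta_n\|e_n\|^2<\infty. \tag{14}$$

The functions $\rho_n$ are even and uniformly bounded. We have just shown that their Laplace transforms $J_n(0)/\lambda$ converge for all $\lambda\in(0,\lambda_0]$. By uniqueness of Laplace transforms, $\rho_n$ converges weak$^*$ in $L^\infty(\mathbb R)$ to some $\rho$.

From now on $\lambda=\lambda_0$. Put

$$D_n(s)=\iint\theta(h)\theta(h')\,d_n(s-h,s-h')\,dh\,dh'=\int_0^\infty2\lambda e^{-2\lambda r}J_n(s-r)\,dr.$$

Since $J_n$ is nonincreasing, $D_n(0)\ge J_n(0)$ and $D_n(t_n)\le q_n^2D_n(0)+(1-q_n^2)J_n(0)$. By (11),

$$D_{n+1}(0)\le D_n(0)-\alpha_n(1-q_n^2)\big(D_n(0)-J_n(0)\big)+2\beta_n\|e_n\|^2.$$

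By (14), $D_n(0)$ converges, and by (10) its limit equals that of $J_n(0)$. Thus

$$D_n(0)-J_n(0)=\iint\theta(h)\theta(h')\big[d_n(-h,-h')-\rho_n(h-h')\big]dh\,dh'\to0.$$

The integrand is nonnegative by (12). Consequently

$$d_n(s,s')\to\rho(s-s')\quad\text{weak}^*\text{ in }L^\infty\big((-\infty,0)^2\big). \tag{15}$$

**Step 8.** We show that $\rho$ is periodic. By (8), (10) and (14), there is a subsequence with $t_n>0$ along which $(\|\delta_n\|^2+G_n)/t_n^2\to0$. Put

$$g_n(r)=d_n(0,-r)-d_n(t_n,t_n-r)\ge0\quad(r\ge0),\qquad\text{so that }\int\theta g_n=G_n.$$

For $h\le t_n$ we have $|d_n(t_n,h)-d_n(0,h)|\le4R\|\delta_n\|$ and $d_n(t_n,h)=\rho_n(h-t_n)-g_n(t_n-h)$. Furthermore, $d_n(0,h)=\rho_n(h)$ for $h\le0$, while $0\le\rho_n(h)-d_n(0,h)\le g_n(h)$ for $0<h\le t_n$.

These relations bound $|\rho_n(h-t_n)-\rho_n(h)|$ for $h\le t_n$. This quantity is unchanged under $h\mapsto t_n-h$. So for every $A>0$,

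$$\int_{-A}^A|\rho_n(h-t_n)-\rho_n(h)|\,dh\le C_A\big(\|\delta_n\|+G_n\big)=o(t_n).$$

Choose integers $k_n$ with $k_nt_n\in[L,2L]$, and a further subsequence with $k_nt_n\to\tau$. Adding $k_n$ translates of the last estimate and passing to the limit gives $\rho(\cdot-\tau)=\rho$.

**Step 9.** We show that the past tends weakly to zero:

$$\int_{-\infty}^0\chi(s)Y_n(s)\,ds\rightharpoonup0\qquad\text{for all }\chi\in L^1(-\infty,0). \tag{16}$$

Put $\bar N_n=\int\theta(h)N_n(-h)\,dh$. Since $N_n$ is nonincreasing, $\bar N_n\ge\|x_n\|^2$, and (11) gives

$$\bar N_{n+1}\le\bar N_n-\alpha_n(1-q_n)\big(\bar N_n-\|x_n\|^2\big).$$

By (10), $\bar N_n\to M^2$. As $N_n(s)\ge M^2$ for $s<0$, it follows that $N_n\to M^2$ in $L^1$ on bounded subintervals of $(-\infty,0)$.

By linearity and density, it suffices to prove (16) for a bounded probability density $\chi$ with bounded support. Put $\kappa(s)=\chi(s+\tau)-\chi(s)$. Since $\int\kappa=0$, (15) and Step 8 give

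$$\Big\|\int\kappa Y_n\Big\|^2=-\frac12\iint\kappa(s)\kappa(s')\,d_n(s,s')\,ds\,ds'\to0.$$

Let $v\in C$ be a weak cluster point of $\int\chi Y_n$. Along the same subsequence, $\int\chi(s)Y_n(s-\tau)\,ds\rightharpoonup v$. Integrate $u_n(s,T(\tau)z)\le u_n(s-\tau,z)$ against $\chi$ and pass to the limit. This gives $\|T(\tau)z-v\|\le\|z-v\|$ for all $z\in C$. Taking $z=v$, we see that $v$ belongs to the rigid set $K=\operatorname{Fix}T(\tau)$.

For $s<0$, the inequality $u_n(0,T(-s)v)\le u_n(s,v)$ reads

$$2\langle Y_n(s),v\rangle\le2\langle x_n,T(-s)v\rangle+N_n(s)-\|x_n\|^2.$$

Integrating against $\chi$ and using (9) gives $\|v\|^2\le0$. This proves (16).

Since the $Y_n$ are uniformly bounded, the weak convergence in (16) is uniform for $\chi$ in a compact subset of $L^1$.

**Step 10.** We pass from the past to the iterates. Suppose that $x_n\rightharpoonup w\ne0$ along a subsequence. In this step $n$ runs through that subsequence. Then $\|x_n-w\|\to(M^2-\|w\|^2)^{1/2}<M$.

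For $\eta>0$ let

$$\Lambda_n=\Big\{k\ge n:\ \sum_{i=n}^{k-1}\alpha_it_i\le\eta\Big\}.$$

By (10), this is a finite interval of indices, and $\eta<\sum_{k\in\Lambda_n}\alpha_kt_k\le\eta+L$.

If $\|T(t)z-z\|\le ct$ for all $t$, then $\|x_{i+1}-z\|\le\|x_i-z\|+c\alpha_it_i$. Hence, for $k\in\Lambda_n$ and $s\in[0,\eta]$,

$$\|T(s)x_k-w\|\le\|x_n-w\|+2\|z-w\|+2c\eta.$$

By Lemma 2.2 we can choose $z$, and then $\eta$, so that the right side is at most $M$ for large $n$. For $k\in\Lambda_n$ it follows that

$$2\langle x_k,w\rangle\ge\|w\|^2,\qquad2\langle T(s)x_k,w\rangle\ge\|w\|^2-\gamma_k\quad\big(0\le s\le\min(\eta,t_k)\big). \tag{17}$$

Call $k\in\Lambda_n$ *long* if $t_k>\eta$.

First, for large $n$ every long $k$ has $\alpha_k<1/2$. Otherwise, along long indices with $\alpha_k\ge1/2$, we would have $\gamma_k\to0$ by (8). By (11) and (16) we would also have

$$\alpha_k\int_0^\eta T(s)x_k\,ds=\int_0^\eta\big[Y_{k+1}(s-t_k)-(1-\alpha_k)Y_k(s-t_k)\big]ds\rightharpoonup0.$$

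This contradicts (17).

Second, for large $n$ the numbers $\|\delta_k\|$ are bounded away from zero on long indices. Otherwise we could pass to long indices with $\delta_k\to0$, $t_k\to t\ge\eta$ and $x_k\rightharpoonup w'$. Lemma 2.1 would give $w'\in\operatorname{Fix}T(t)$, so $w'=0$ by Step 3. This again contradicts (17).

These two facts and (8) show that the sum of $\alpha_k$ over the long indices in $\Lambda_n$ tends to zero.

Finally, $B_k=\langle b_k(0),w\rangle$ tends to zero by (16), and

$$B_{k+1}-B_k=\alpha_k\int_0^{t_k}\theta(t_k-s)\big(\langle T(s)x_k,w\rangle-B_k\big)ds.$$

Sum this over $k\in\Lambda_n$. The left side tends to zero, and so does the contribution of the long indices. Since $1-q_k\ge\frac23\lambda t_k$, (8) and (17) show that the other indices contribute at least $\frac13\lambda\eta\|w\|^2-o(1)$. This contradiction proves that $x_n\rightharpoonup0$. □

**Theorem 3.2.** *Let $\mu_n\in[a,1]$ with $a>0$. Suppose that $t_n\to0$ or that $0<\inf t_n\le\sup t_n<\infty$. Then Algorithm 2.4 converges strongly to $P_\Omega x_0$, for all data satisfying $(A_1)$–$(A_3)$, if and only if*

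$$\sum_n\sin^2(\omega t_n/2)=\infty\qquad\text{for every }\omega>0. \tag{18}$$

*If (18) fails, then, whatever the times, the algorithm fails for a rotation group together with one linear monotone variational inequality in $\mathbb R^3$.*

*Proof.* **Step 1.** We recall the usual properties of hybrid steps [4]. By induction, all the sets used in $Q$ contain $\Omega$. Each step $x^+=Q(x,z)$ satisfies

$$\|x^+-x_0\|^2\ge\|x-x_0\|^2+\|x^+-x\|^2,\qquad\|x-z\|\le2\|x^+-x\|.$$

With $p=P_\Omega x_0$, every iterate $x$ satisfies

$$\|x-p\|^2+\|x-x_0\|^2\le\|p-x_0\|^2.$$

So the steps are square summable, and so are the numbers $r_n=\|T(t_n)p_n-p_n\|$. By $(A_2)$, every weak cluster point of $(p_n)$ is fixed by all the $S_i$.

If one cluster point lies in $\mathcal F$, it lies in $\Omega$. Then the increasing sequence $\|p_n-x_0\|$ tends to $\|p-x_0\|$, and hence $p_n\to p$.

**Step 2.** Suppose that no weak cluster point lies in $\mathcal F$. We work in a large ball of the closed span of $(p_n)$, where the weak topology is compact and metrizable.

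Let $w$ be a cluster point. Its periods, together with $0$, form either $\{0\}$ or a set $\{0,\tau,2\tau,\dots\}$. Put $\omega_w=1$ in the first case and $\omega_w=2\pi/\tau$ in the second. We claim that there are a weak neighbourhood $U$ of $w$ and a constant $c$ such that

$$|\sin(\omega_wt_n/2)|\le c\,r_n\qquad\text{for all large }n\text{ with }p_n\in U. \tag{19}$$

Otherwise, along a subsequence, $p_n\rightharpoonup w$, $t_n\to t$, and $r_n/|\sin(\omega_wt_n/2)|\to0$. By Lemma 2.1, $T(t)w=w$. Hence $\varepsilon_n=t_n-t$ is nonzero and $r_n/\varepsilon_n\to0$. We may assume that $\varepsilon_n$ has constant sign.

For $s>0$ put $k_n=\lfloor s/|\varepsilon_n|\rfloor$. Then $T(k_nt_n)p_n-p_n\to0$. If $\varepsilon_n>0$, then $T(k_nt_n)w\to T(s)w$. If $\varepsilon_n<0$, then $T(k_nt_n)w$ tends to the point of the periodic orbit of $w$ that $T(s)$ maps to $w$. In both cases Lemma 2.1 gives $T(s)w=w$. Thus $w\in\mathcal F$, a contradiction.

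**Step 3.** Cover the cluster set by finitely many such neighbourhoods $U_j$, with frequencies $\omega_j$. If $t_n\to0$, then (19) gives $\sum t_n^2<\infty$, so (18) fails.

Suppose instead that the times stay in a compact subset of $(0,\infty)$. Since $p_{n+1}-p_n\to0$, for large $n$ the points $p_n$ and $p_{n+1}$ lie in a common $U_{j(n)}$. By (19), the sines for $\omega_{j(n)}$ and $\omega_{j(n+1)}$ both tend to zero at $t_{n+1}$. Two incommensurable frequencies have no common positive period, so $\omega_{j(n)}/\omega_{j(n+1)}$ is rational for large $n$.

The finitely many frequencies used for large $n$ therefore have a common multiple $\omega$. By (19) and $|\sin kx|\le k|\sin x|$, condition (18) fails for $\omega$. This proves sufficiency.

**Step 4.** Suppose that $s_n=|\sin(\omega t_n/2)|$ is square summable for some $\omega>0$. On $C=\mathbb C\times\mathbb R$ take

$$T(t)(v,u)=(e^{i\omega t}v,u),\qquad S_1(v,u)=(v,\tfrac34u),\qquad x_0=(1,1).$$

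Here $S_1$ is the extragradient map, with step $1/2$, of the operator $A(v,u)=(0,u)$. We have $\Omega=\{0\}$.

For a step $x^+=Q(x,z)$ write $x=(v,u)$, $y=x_0-x$, $r=(x-z)/2$ and $\sigma=\langle y,x\rangle\ge0$. The optimality conditions give $\kappa_1,\kappa_2\ge0$ with

$$y^+=\kappa_1y+\kappa_2r,\qquad\sigma^+=\kappa_1\sigma+\tfrac14\kappa_2\big(\|x\|^2-\|z\|^2\big). \tag{20}$$

A semigroup step preserves the property "$\sigma>0$ or $u=1$", because its $r$ has zero $u$-component. An $S_1$-step makes $\sigma$ positive if $u\ne0$, and does nothing if $u=0$. So $\sigma>0$ at every $p_n$ with $n\ge1$.

Suppose that $p_n=(v_n,u_n)\to0$. Then $y\to(1,1)$, while each $r$ lies in the $v$-plane or on the $u$-axis. So at all late steps, the component $\tilde r$ of $r$ orthogonal to $y$ satisfies $\|\tilde r\|\ge\|r\|/2$. At these steps, if $r\ne0$, both constraints are active, and

$$x^+=x-\frac{\|r\|^2}{\|\tilde r\|^2}\,\tilde r,\qquad\kappa_1=1+O(\|r\|).$$

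A late semigroup step thus has length at most $2s_n|v_n|$. A late $S_1$-step has length at most $|u|$ and multiplies $u$ by $7/8$. Hence

$$|u_{n+1}|\le\tfrac78\big(|u_n|+2s_n|v_n|\big). \tag{21}$$

Put $\Gamma_n=\|x_0\|^2-\|x_0-p_n\|^2$. It decreases to zero, and $\Gamma_n\ge\|p_n\|^2$ because $\sigma\ge0$. Since late steps are orthogonal to $y$, $\Gamma_n$ is the sum of the squared lengths of all subsequent steps. By (21), for some constant $c$,

$$\Gamma_n\le c\Big(u_n^2+\Gamma_n\sum_{j\ge n}s_j^2\Big).$$

So $|v_n|^2\le\Gamma_n\le2cu_n^2$ for large $n$. By (21), $u_n$ and $v_n$ then decay geometrically.

Consequently the norms $\|r\|$ are summable, and the product of the late factors $\kappa_1$ is positive. By (20), $\sigma$ stays bounded away from zero. This contradicts $p_n\to0$. □

## 4. Special Cases and an Illustrative Example

A *Pisot number* is a real algebraic integer $\vartheta>1$ whose other conjugates all have modulus less than $1$. Pisot's theorem [16, Chapter I] states that, for $\vartheta>1$, the series $\sum\sin^2(\pi c\vartheta^n)$ converges for some $c>0$ if and only if $\vartheta$ is a Pisot number.

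**Corollary 4.1.** *Let $\alpha_n\in[a,1-a]$ for some $a>0$.*

(i) *If $t_n\to0$, then (M) holds if and only if $\sum t_n^2=\infty$.*

(ii) *If $(t_n)$ is bounded and its cluster points do not all lie in one set $\tau\mathbb Z$, then (M) holds.*

(iii) *If $t_n=1+(n+1)^{-p}$ with $p>0$, then (M) holds if and only if $p\le1/2$.*

(iv) *If $t_n=\vartheta^n$ with $\vartheta>1$, then (M) holds if and only if $\vartheta$ is not a Pisot number.*

*Proof.* Here (3) is equivalent to (18). Part (i) follows from $\sin x\sim x$. For (ii), convergence of the series forces every cluster point into $(2\pi/\omega)\mathbb Z$. In (iii) the series can converge only for $\omega\in2\pi\mathbb N$, where its terms are of order $n^{-2p}$. Part (iv) is Pisot's theorem. □

By Theorem 3.2, the conditions in (i) and (iii) are also exact for Algorithm 2.4. In particular, the times $t_n=(n+1)^{-1/2}$ give strong convergence with one evaluation of the semigroup per iteration, and the times $(n+1)^{-p}$ with $p>1/2$ do not suffice in general.

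The argument also applies to powers of a single mapping.

**Corollary 4.2.** *Let $\alpha_n\in[0,1]$ and let $k_n\ge1$ be integers. The iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^{k_n}x_n$ converges weakly to a fixed point of $T$, for every nonexpansive $T:C\to C$ with a fixed point and from every starting index and point, if and only if*

$$\sum_n\alpha_n(1-\alpha_n)\sin^2(\omega k_n/2)=\infty\qquad\text{for all }\omega\in(0,\pi].$$

*Proof.* Lemma 2.3 and Steps 1–4 of the proof of Theorem 3.1 apply with integer times. Herglotz's theorem replaces Bochner's in Step 3. □

For $k_n=1$ this is the classical condition $\sum\alpha_n(1-\alpha_n)=\infty$ [8], [14].

As an example, take $\alpha_n=1/2$. With $t_n=(3/2)^n$, iteration (2) converges weakly to a point of $\mathcal F$ for every nonexpansive semigroup with $\mathcal F\ne\emptyset$, since $3/2$ is not an algebraic integer.

Now let $t_n=\varphi^n$, where $\varphi=(1+\sqrt5)/2$. The numbers $\varphi^n+(-1/\varphi)^n$ are integers. For the rotation $T(t)z=e^{2\pi it}z$, formula (6) therefore gives

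$$\lim_n|x_n|=|x_0|\prod_{n\ge0}|\cos(\pi\varphi^{-n})|.$$

This product is positive. So the iteration fails from every $x_0\neq0$, although any two of its times are incommensurable.

**Conclusion.** For times that are bounded or bounded away from zero, the Mann iteration works for all nonexpansive semigroups with a common fixed point exactly when it works for plane rotations, from every starting index. The unweighted form of the same condition governs the cyclic hybrid method, for times that tend to zero or stay in a compact subset of $(0,\infty)$. It remains open whether (3) suffices for times accumulating at both $0$ and $\infty$, and what the exact hybrid condition is for other times or when $l=0$.

## References

[1] S. Akiyama and T. Suzuki, *Browder's convergence for one-parameter nonexpansive semigroups*, Canad. Math. Bull. **55** (2012), 15–25.

[2] S. Atsushiba and W. Takahashi, *A weak convergence theorem for nonexpansive semigroups by the Mann iteration process in Banach spaces*, Ann. Univ. Mariae Curie-Skłodowska Sect. A **51** (1997), 9–16.

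[3] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris **280** (1975), 1511–1514.

[4] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[5] J.-P. Chancelier, *A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces*, arXiv:0909.3393 (2009).

[6] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. **93** (1971), 265–298.

[7] C. M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal. **13** (1973), 97–106.

[8] C. W. Groetsch, *A note on segmenting Mann iterates*, J. Math. Anal. Appl. **40** (1972), 369–372.

[9] A. Grothendieck, *Critères de compacité dans les espaces fonctionnels généraux*, Amer. J. Math. **74** (1952), 168–186.

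[10] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris (1968).

[11] Y. Kōmura, *Differentiability of nonlinear semigroups*, J. Math. Soc. Japan **21** (1969), 375–402.

[12] N. Nadezhkina and W. Takahashi, *Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings*, SIAM J. Optim. **16** (2006), 1230–1241.

[13] K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. **279** (2003), 372–379.

[14] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

[15] S. Saejung, *Strong convergence theorems for nonexpansive semigroups without Bochner integrals*, Fixed Point Theory Appl. (2008), Article ID 745010.

[16] R. Salem, *Algebraic Numbers and Fourier Analysis*, Heath, Boston (1963).

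[17] T. Shimizu and W. Takahashi, *Strong convergence to common fixed points of families of nonexpansive mappings*, J. Math. Anal. Appl. **211** (1997), 71–83.

[18] T. Suzuki, *On strong convergence to common fixed points of nonexpansive semigroups in Hilbert spaces*, Proc. Amer. Math. Soc. **131** (2003), 2133–2136.

[19] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl. **305** (2005), 227–239.

[20] T. Suzuki, *The set of common fixed points of a one-parameter continuous semigroup of mappings is $F(T(1))\cap F(T(\sqrt2))$*, Proc. Amer. Math. Soc. **134** (2006), 673–681.

[21] L. Q. Thuy and L. D. Muu, *A hybrid method for a system involving equilibrium problems, variational inequalities and nonexpansive semigroup*, Korean J. Math. **23** (2015), 457–478.

[22] P. T. Vuong, J. J. Strodiot and V. H. Nguyen, *Extragradient methods and linesearch algorithms for solving Ky Fan inequalities and fixed point problems*, J. Optim. Theory Appl. **155** (2012), 605–627.
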